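# Fair for the Unseen: Learning Best-effort Guarantees for All Groups from a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

The Proportional Fairness (PF) classifier of Krishnaswamy et al. (2021) has accuracy at least $\alpha$ on every perfectly classifiable $\alpha$-fraction of its training data. We ask how much data is needed to make the same promise to every subset of the underlying population.

PF turns out to be a poor way of doing so. Trained on $n$ points with linear classifiers of VC dimension $d$, it can have accuracy zero on a perfectly classifiable group of size $\Omega(\sqrt{d/n})$. For a natural $\varepsilon$-relaxation of its guarantee, it needs $\tilde\Theta(d/\varepsilon^2)$ samples. We show that the optimal sample complexity is $\Theta((d\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$, the same as for proper PAC learning without noise or fairness constraints.

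For binary classes closed under complement, we attain this bound with a new oracle-efficient classifier, CapFlip. It gives every perfectly classifiable group of size at most $1/3$, however small, its full guarantee on the population, with no generalization loss. For arbitrary classes, including multi-class ones, we attain the bound with a betting algorithm.

## 1 Introduction

The groups that a classifier ought to treat fairly are often unknown when it is trained. Krishnaswamy et al. (2021) respond with a *best-effort* guarantee that covers all groups at once. If some available classifier is perfect on an $\alpha$-fraction of the data, then their randomized PF classifier has accuracy at least $\alpha$ on that fraction. They also show that this cannot be improved in the worst case.

This is a statement about the training data, whereas a classifier is deployed on people it has never seen. The usual passage from one to the other is uniform convergence over the groups. That is unavailable here, since the groups are all subsets of the population. Krishnaswamy et al. expect PF to resist overfitting, and outline a bound of order $1/\varepsilon^4$ on the samples needed to approximate a smoothed version of its objective. The following example shows what can happen to a small group.

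**Example 1.** Let $x$ be uniform on $[0,1]$. Independently of $x$, the label is $1$ with probability $1/(2\sqrt n)$ and $0$ otherwise. The available classifiers are $h_a(x)=\mathbf 1[x=a]$, for $a\in[0,1]$, and their complements. Each complement is perfect on the minority with label $1$, up to a null set.

A sample of size $n$ typically has $N\approx\sqrt n/2$ minority points. PF then chooses uniformly among the $N$ classifiers $h_a$ that memorize one of them (check condition (1) below). On the sample, the minority gets accuracy $1/N$, about four times its due. On the population, it gets accuracy $0$.

A group of this size is easy to detect, so the failure is not forced by a lack of data. This raises two questions. *How many samples does a best-effort guarantee for all groups in the population require?* We determine the answer up to a constant factor, and show that PF needs quadratically more in $1/\varepsilon$ (Sections 2 and 4). *Can the optimum be reached efficiently, given an agnostic learning oracle?* In the model of Krishnaswamy et al. it can, and small groups need not lose anything at all (Section 3).

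Section 1.2 summarizes the results. Proofs are deferred to the Appendix.

### 1.1 Related literature

In social choice, PF is the Nash product rule for dichotomous preferences, and its guarantee is the *average fair share* axiom of Aziz et al. (2020). Two papers on sampled voters are closest to ours. Brustle et al. (2025) show that $\tilde O(m/\varepsilon^2)$ voters preserve the core of a divisible budget over $m$ projects, up to additive errors $\varepsilon$. Kehne (2026) finds proportional committees from $\tilde O(\varepsilon^{-2}\log m)$ ballots when the quota is raised by $\varepsilon$, improving on the bounds for sampled versions of standard rules. With $n$ samples, neither guarantee covers groups of size below $n^{-1/2}$. Ours cover groups down to size $\tilde O(d/n)$ in general, and groups of every size in the binary model.

Multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Okoroafor, 2026) competes with the best classifier on each group in a given family. Its sample complexity grows with the complexity of that family, so it does not apply to all subsets.

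We borrow several techniques. The update in Section 4 is Soft-Bayes (Orseau et al., 2017), a form of Prod (Cesa-Bianchi et al., 2007). We mix over its learning rates as in Koolen and van Erven (2015), and run it on an empirical cover as in Rakhlin et al. (2017). The proof of Theorem 3 samples from a mixture, following Schapire et al. (1998). Theorem 1 uses Assouad's method and the known coupon-collector argument against proper learners (see Bousquet et al., 2020). Fain et al. (2018) smooth the Nash objective to obtain approximate fairness with indivisible goods. Here, a modified objective followed by random flipping recovers the *exact* guarantee, which to our knowledge is new.

### 1.2 Our model and results

Labelled points $z=(x,y)$ come from a distribution $\mathcal D$, and the learner sees $n$ independent draws. We write $\mathbb E$ for the mean under $\mathcal D$ and $\hat{\mathbb E}$ for the sample mean. The hypothesis space is $\mathcal H$, and $\Delta(\mathcal H)$ is the set of randomized classifiers over it. Let $u_z(h)$ be the probability that $h$ labels $z$ correctly, and let $u(h)$ be the function $z\mapsto u_z(h)$. Put $\ell(h)=1-u(h)$, $\mathrm{err}(h)=\mathbb E\,\ell(h)$ and $\widehat{\mathrm{err}}(h)=\hat{\mathbb E}\,\ell(h)$.

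Let $d\ge1$ be the VC dimension of the sets $\{z:u_z(h)=1\}$, $h\in\mathcal H$. For binary labels this is the VC dimension of $\mathcal H$. In the *binary model*, which is that of Krishnaswamy et al., labels are binary and $\mathcal H$ is closed under complement.

A *group* is any measurable function $g$ of $z$ with values in $[0,1]$ and size $|g|=\mathbb E\,g>0$. Fractional values let membership depend on hidden features. Our negative results use only sets. The accuracy on $g$ is $u_g(h)=\mathbb E[g\,u(h)]/|g|$. A group is *perfectly classifiable* if $u_g(h)=1$ for some $h\in\mathcal H$.

**Definition 1.** A randomized classifier $h$ is *$\varepsilon$-proportional* if every perfectly classifiable group $g$, of any size $\alpha$, has
$$u_g(h)\ \ge\ \alpha-\sqrt{\varepsilon\,\alpha(1-\alpha)}-\varepsilon .$$

This slack is the order of the error made in estimating the size of one *known* group from $1/\varepsilon$ samples. It leaves every such group of size at least $8\varepsilon$ with at least half its due.

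Throughout, $n\ge d$, $\delta\in(0,1/2]$, and
$$\varepsilon_n=\frac{d\ln(en/d)+\ln(1/\delta)}{n}.$$
The letter $C$ denotes absolute constants that may change from line to line. We make the usual measurability assumptions. For constant $\delta$, and in the worst case over classes, our results are as follows.

| Learner | Samples for $\varepsilon$-proportionality | Group size that ensures half the due accuracy |
|---|---|---|
| PF | $\tilde\Theta(d/\varepsilon^2)$ | $\tilde\Theta(\sqrt{d/n})$ |
| CapFlip (binary model) | $O(d\ln(1/\varepsilon)/\varepsilon)$ | any size, once $n\ge Cd$ |
| Bet (any class) | $O(d\ln(1/\varepsilon)/\varepsilon)$ | $O(d\ln(n/d)/n)$ |
| Any learner with output in $\Delta(\mathcal H)$ | $\Omega(d\ln(1/\varepsilon)/\varepsilon)$ | |

## 2 Limits on best-effort guarantees from a sample

We begin with what no learner can do.

**Theorem 1.** *Let $k\ge1$.*

*(a) For all sufficiently small $\varepsilon$ and $\delta$, there is a class in the binary model, with $d\le 2k+1$, that has the following property. Any learner that outputs an $\varepsilon$-proportional member of $\Delta(\mathcal H)$ with probability $1-\delta$, for every $\mathcal D$, needs $\Omega((k\ln(1/\varepsilon)+\ln(1/\delta))/\varepsilon)$ samples.*

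*(b) Suppose there are $K$ labels, $K$ is even, and $\mathcal H$ realizes all $K^k$ labellings of some $k$ points. Let $n\ge1600kK$. For every learner, even one with output outside $\Delta(\mathcal H)$, there is a $\mathcal D$ on which the following holds with probability at least $1/7$. Some perfectly classifiable group, of size $\alpha\in[0.99/K,\,1.01/K]$, has accuracy at most $\alpha-\frac1{100}\sqrt{k/(Kn)}$.*

The class of all labellings of $k$ points has $d=k$. Thus part (b) shows that the square-root term in Definition 1 is needed.

### 2.1 The PF classifier out of sample

A PF classifier $h_{\rm PF}$ maximizes $\hat{\mathbb E}\ln u(h)$ over $\Delta(\mathcal H)$, ignoring points that no classifier gets right. With the convention $0/0=0$, it is characterized by the first-order condition
$$\sum_{i=1}^n\frac{u_{z_i}(h)}{u_{z_i}(h_{\rm PF})}\le n\quad\text{for all }h\in\mathcal H,\ \text{ with equality on the support of }h_{\rm PF}.\tag{1}$$

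The failure in Example 1 also occurs for linear classifiers, and grows with the dimension.

**Theorem 2.** *Let $\mathcal H$ be the linear classifiers on $\mathbb R^{2k}$, so that $d=2k+1$, and let $n\ge Ck$. There is a $\mathcal D$ such that, with probability at least $0.9$, every PF classifier has accuracy $0$ on a perfectly classifiable group of size at least $\frac1{16}\sqrt{k/n}$.*

Up to logarithmic factors, nothing worse can happen.

**Theorem 3.** *Let $\rho=\sqrt{\varepsilon_n}$. For any $\mathcal H$ and $\mathcal D$, with probability at least $1-\delta$, every PF classifier and every perfectly classifiable group $g$ of size $\alpha$ satisfy*
$$u_g(h_{\rm PF})\ge\alpha-C\rho\ln(e+\alpha/\rho).$$

**Interpreting the results:** PF is consistent, but its worst-case loss is about $\sqrt{d/n}$ even on groups that are owed no more than that. It therefore needs $\tilde\Theta(d/\varepsilon^2)$ samples to be $\varepsilon$-proportional. The cause is visible in (1). A poorly served point has a very large weight, so it can pay to memorize such points one at a time. Randomly flipping the predictions of PF afterwards does not repair this (Example 2 in the Appendix).

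## 3 Best-effort guarantees in the binary model

### 3.1 The CapFlip classifier

To prevent memorization, we cap the weight of each point at a constant. For $t\in[0,1]$, define
$$\psi(t)=\min\{1/t,\,16\},\qquad \chi(t)=1-t\psi(t)=(1-16t)_+,\qquad \xi(t)=\min\{1,\,(4-12t)_+\}.$$
Note that $\mathbf 1[t\le\frac14]\le\xi(t)\le\mathbf 1[t\le\frac13]$. Let $\Psi$ be an antiderivative of $\psi$. It is the logarithm, continued linearly below $1/16$.

A maximizer $q$ of $\mathbb E\,\Psi(u(q))$ may ignore small groups entirely. However, the cap leaves something over with which to compensate them. Think of each point as having a unit budget and paying $\psi(u)$ per unit of its accuracy $u$. It then leaves $\chi(u)$ unspent. We spend this remainder on the complement of $q$. The right probability of flipping is given by
$$L(\kappa,a)=\frac{(1-a)\,\kappa}{1-2a+\kappa},$$
which maps $[0,1]\times[0,\frac18]$ into $[0,\frac12]$.

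**Theorem 4.** *Let $q$ be any randomized binary classifier. Put $u=u(q)$,*
$$\kappa=\mathbb E\,\chi(u),\qquad W=1-\kappa=\mathbb E[u\psi(u)],\qquad a=\min\{\tfrac18,\ \mathbb E\,\xi(u)\}.$$
*Call a group $g$ affordable if $\mathbb E[g\,\psi(u)]\le W$. If the prediction of $q$ is flipped with probability $L(\kappa,a)$, then every affordable group $g$ has accuracy at least $|g|$.*

*Moreover, if $q$ maximizes $\mathbb E\,\Psi(u(q))$ over $\Delta(\mathcal H)$, then every perfectly classifiable group is affordable.*

Thus the exact guarantee of PF can be obtained with weights that all lie between $1$ and $16$.

### 3.2 Learning CapFlip from a sample

Bounded, Lipschitz weights make the first-order condition generalize well. For $r\in[0,1]$, let
$$\omega(r)=\sqrt{\frac{r\,\big(d\ln(e/r)+\ln(1/\delta)\big)}{n}}+\varepsilon_n,\qquad \omega(0)=\varepsilon_n .$$
Up to a constant, this is the standard bound on the excess error of empirical risk minimization (ERM) when the best classifier has error $r$. We assume an agnostic learning oracle, which returns a classifier of maximum weighted accuracy on the sample.

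> **Algorithm 1: CapFlip**
>
> **Input:** the sample, $d$, $\delta$, and an absolute constant $C_0$.
>
> 1. Start from any $q\in\mathcal H$. For $t=0,1,2,\dots$:
>    - call the oracle with weights $\psi(u_{z_i}(q))$ to obtain $h$;
>    - if $\hat{\mathbb E}[\psi(u(q))\,(u(h)-u(q))]\le\varepsilon_n$, go to step 2;
>    - otherwise set $q\leftarrow\frac{t}{t+2}\,q+\frac2{t+2}\,h$.
> 2. Set $\hat\kappa=\hat{\mathbb E}\,\chi(u(q))$ and $\hat a=\min\{\frac18,\hat{\mathbb E}\,\xi(u(q))\}$.
> 3. Set $\lambda^+=\min\{\frac12,\ L(\hat\kappa,\hat a)+C_0\,\omega(\widehat{\mathrm{err}}(q))\}$.
>
> **Return:** the classifier $h_{\rm CF}\in\Delta(\mathcal H)$ that flips the prediction of $q$ with probability $\lambda^+$.

**Theorem 5.** *In the binary model, with $C_0$ sufficiently large, Algorithm 1 makes $O(1+1/\varepsilon_n)$ oracle calls. With probability at least $1-\delta$, every perfectly classifiable group $g$ of size $\alpha$ satisfies:*

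*(a) $u_g(h_{\rm CF})\ge\alpha$, if $\alpha\le1/3$;*

*(b) $u_g(h_{\rm CF})\ge\alpha-C\,\omega(1-\alpha)$, whatever the value of $\alpha$.*

*In particular, $h_{\rm CF}$ is $C\varepsilon_n$-proportional.*

The guarantee of Krishnaswamy et al. for groups with no perfect classifier carries over as well.

**Corollary 1.** *On the event of Theorem 5, let $g$ be any group of size $\alpha$, let $h\in\mathcal H$, and put $\beta=u_g(h)$. Then $u_g(h_{\rm CF})\ge\alpha\beta^2-C\omega(1-\alpha\beta)$. If $\alpha\beta\le1/3$, then $u_g(h_{\rm CF})\ge\alpha\beta^2$.*

**Interpreting the results:** Part (a) covers even groups with no member in the sample. A fair coin also satisfies (a), so the content lies in achieving (a) and (b) together. Large groups lose only as much as the ERM bound allows, and their loss is $O(\varepsilon_n)$ when $1-\alpha=O(\varepsilon_n)$. No group loses more than $O(\sqrt{(d+\ln(1/\delta))/n})$. By Theorem 1(b) with $K=2$, the order $\sqrt{d/n}$ is optimal for *every* class in the binary model. With $K\ge4$, the same theorem shows that (a) is impossible for multi-class problems in general.

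## 4 Best-effort guarantees for arbitrary classes

Without complements there is nothing to flip. We instead prevent memorization by scoring each mixture on a point that it has not yet seen. Each classifier is backed by a few bettors, who stake fixed fractions of their wealth on it. After each point, the stakes are shared among those who were right.

> **Algorithm 2: Bet**
>
> **Input:** the sample, split into two halves of size $T=\lfloor n/2\rfloor$.
>
> 1. Let $\mathcal F\subseteq\mathcal H$ contain one classifier for each pattern of correct answers on the first half.
> 2. Let $S=\{2^{-j}:1\le j\le\lceil\log_2n\rceil+1\}$. Set $w(f,s)=1$ for all $(f,s)\in\mathcal F\times S$.
> 3. For each point $z_t$ of the second half, $t=1,\dots,T$:
>    - define $p_t\in\Delta(\mathcal F)$ by $p_t(f)\propto\sum_s s\,w(f,s)$;
>    - multiply each $w(f,s)$ by $X_t(f,s)=1-s+s\,u_{z_t}(f)/u_{z_t}(p_t)$, where $0/0=0$.
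>
> **Return:** $h_{\rm Bet}=\frac1T\sum_tp_t$.

**Theorem 6.** *For any $\mathcal H$ and $\mathcal D$, and any $n\ge 2d$, the classifier $h_{\rm Bet}$ is $C\varepsilon_n$-proportional with probability at least $1-\delta$.*

Combining this with Theorem 1(a), for $d\ge3$ and small $\varepsilon,\delta$, the worst-case sample complexity of finding an $\varepsilon$-proportional member of $\Delta(\mathcal H)$ is
$$\Theta\!\left(\frac{d\ln(1/\varepsilon)+\ln(1/\delta)}{\varepsilon}\right).$$
The lower bound uses a single group, the whole population, and noiseless labels. Protecting all groups under arbitrary labels therefore costs only a constant factor more.

## 5 Conclusions

Best-effort guarantees for all groups can be learned at the rate of noiseless PAC learning. Maximizing the PF objective on the sample does not achieve this rate, but capping its weights and then flipping does.

Some questions remain open. Algorithm 2 enumerates up to $(en/d)^d$ classifiers. Can its rate be matched with polynomially many oracle calls when there are no complements? Can a learner with output outside $\Delta(\mathcal H)$ remove the factor $\ln(1/\varepsilon)$? Finally, Theorem 1 shows that the loss $\omega(1-\alpha)$ has the right dependence on $d$ and $n$ near $\alpha=1/2$ and at $\alpha=1$. We have not proved this for the sizes in between.

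## A Omitted proofs

### A.1 Standard facts

Write $\mathbf E$ for expectation over the sample and any auxiliary randomness. Let $Rf=\frac1n\sum_i\sigma_if(z_i)$, where the $\sigma_i$ are independent uniform signs. We use Sauer's lemma and the following results.

**(F1)** (Boucheron et al., 2005, Theorem 5.1.) Suppose a family of sets has at most $\Pi$ traces on any $2n$ points, and let $\Lambda=\ln(4\Pi/\delta)/n$. With probability at least $1-\delta$, the indicator $f$ of every set in the family satisfies $\mathbb Ef-\hat{\mathbb E}f\le2\sqrt{\Lambda\,\mathbb Ef}$. Hence
$$\sqrt{\mathbb Ef}\le\sqrt{\hat{\mathbb E}f}+2\sqrt\Lambda .$$
By Minkowski's inequality, this last bound extends to every mixture of these indicators.

**(F2)** (Giné and Koltchinskii, 2006; Koltchinskii, 2011, Chapter 3.) For $0<s\le1$,
$$\mathbf E\sup_{h\in\mathcal H:\ \mathrm{err}(h)\le s}|R\,\ell(h)|\le C\sqrt{\frac{sd\ln(e/s)}n}+C\,\frac{d\ln(e/s)}n .$$

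**(F3)** (Symmetrization and contraction; Koltchinskii, 2011, Chapter 2.) If $\Phi$ is $1$-Lipschitz and $\Phi(0)=0$, then over any class of functions $f$,
$$\mathbf E\sup_f|(\mathbb E-\hat{\mathbb E})\Phi(f)|\le4\,\mathbf E\sup_f|Rf|.$$

**(F4)** (Bousquet, 2002.) Let $Z=\sup_f|(\mathbb E-\hat{\mathbb E})f|$, over a class with $|f|\le1$ and $\mathbb Ef^2\le r$. With probability at least $1-e^{-t}$, we have $Z\le2\,\mathbf EZ+C\sqrt{rt/n}+Ct/n$.

We also use that, among any given set of atoms, the number that are sampled has variance at most its mean, and so does the number that are not. This holds because the corresponding indicators are negatively correlated.

### A.2 Proof of Theorem 1

**(a)** Let $M=\lfloor k/(4\varepsilon)\rfloor$. Let $\mathcal H$ consist of the indicators of the $k$-subsets of $[M]$ and their complements. No classifier labels $k+1$ points with $0$ and $k+1$ points with $1$, so $d\le2k+1$.

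Choose a $k$-subset $A$ uniformly. Let $\mathcal D$ be uniform on the other $M'=M-k$ points, with label $0$. The whole population is perfectly classifiable, so an $\varepsilon$-proportional classifier has error at most $\varepsilon$.

Suppose $n\le(M'/4)\ln(M'/k)$. The expected number of unsampled points outside $A$ is at least $M'e^{-2n/M'}\ge\sqrt{M'k}$. For small $\varepsilon$, Chebyshev's inequality shows that at least $8k$ points are unsampled with probability at least $0.9$.

Given such a sample, $A$ is uniform among the $k$-subsets of the unsampled points. So any fixed $k$-subset $A'$ has $\mathbf E|A\cap A'|\le k/8$. The indicator of $A'$ errs on $k-|A\cap A'|$ points of the support, and its complement errs on at least $M-2k\ge k$. The learner's error is therefore at least $(k-Y)/M$, for some $Y\ge0$ with $\mathbf EY\le k/8$. By Markov's inequality, the error is at least $k/(2M)>\varepsilon$ with conditional probability at least $3/4$. Hence, for some $A$, the learner fails with probability above $1/2$. This proves $n=\Omega(k\ln(1/\varepsilon)/\varepsilon)$.

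For the second term, put mass $1-3\varepsilon$ on $(1,0)$, and mass $3\varepsilon$ on either $(2,0)$ or $(2,1)$. Both populations are perfectly classifiable, and every classifier has error at least $3\varepsilon/2$ on one of them. The point $2$ is unsampled with probability $(1-3\varepsilon)^n$, in which case the two samples coincide. So $2\delta\ge(1-3\varepsilon)^n$, which gives $n=\Omega(\ln(1/\delta)/\varepsilon)$.

**(b)** Let $\gamma=\frac15\sqrt{kK/n}\le\frac1{200}$. Let $x$ be uniform on the $k$ points, and split the labels into pairs. For each $x$ and each pair, an independent fair bit decides which label has conditional probability $\pi_{xy}=(1+\gamma)/K$. The other has $\pi_{xy}=(1-\gamma)/K$.

Changing one bit changes the law of the sample by a KL divergence of $n\frac{2\gamma}{kK}\ln\frac{1+\gamma}{1-\gamma}\le\frac15$. By Pinsker's inequality, any guess of a bit is wrong with probability at least $1/4$.

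Let $u_{xy}$ be the probability that the learned classifier outputs $y$ at $x$. Guess that, in each pair, the label with the larger $u_{xy}$ is the likelier one. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. The same is then true for some fixed choice of the bits. Each wrong guess contributes at least $2\gamma/K$ to $\sum_{x,y}|\pi_{xy}-u_{xy}|$. On this event, the sum is thus at least $k\gamma/8$.

Let $y(x)$ maximize $\pi_{xy}-u_{xy}$, let $D_x$ be the maximum, and put $\pi_x=\pi_{x\,y(x)}$. Since $\sum_y(\pi_{xy}-u_{xy})=0$, we have $D_x\ge\frac1{2K}\sum_y|\pi_{xy}-u_{xy}|$. So the average of the $D_x$ is at least $\gamma/(16K)$.

The group $g=\{(x,y(x))\}_x$ is perfectly classifiable. Its size $\alpha$ is the average of the $\pi_x$, so $|\alpha-1/K|\le\gamma/K$. Its accuracy $v$ satisfies
$$\alpha v=\frac1k\sum_x\pi_x(\pi_x-D_x)\le\alpha^2+\frac{\gamma^2}{K^2}-\frac{1-\gamma}K\cdot\frac\gamma{16K}.$$
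Since $\gamma\le1/200$, this gives $\alpha-v\ge\gamma/(20K)=\frac1{100}\sqrt{k/(Kn)}$. ∎

### A.3 Proof of Theorem 2

Let $s=\sqrt{n/k}$, $M=\lceil ks\rceil$ and $\beta=1/(8s)$. Place $2M$ sites on the closed curve
$$t\mapsto(\cos t,\sin t,\dots,\cos kt,\sin kt),$$
alternately *positive* and *negative*. A positive site has label $1$ and mass $\beta/M$. A negative site has label $0$ and mass $(1-\beta)/M$.

A trigonometric polynomial of degree at most $k$ has at most $2k$ sign changes, and any even number of them up to $2k$ can be prescribed. Hence the sets of sites that a linear classifier can label $1$ are exactly the unions of at most $k$ cyclic intervals, which we call arcs.

Let $N$ be the number of positive sample points. Call a negative site *heavy* if it is sampled more than $s/4$ times. Each of the following holds with probability $1-O(1/s)$.

- $N\le ks/4$. Indeed, $N$ is binomial with mean $ks/8$.
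- At least $M/20$ positive sites are sampled. For large $s$, their expected number is at least $M(1-e^{-ks/(8M)})\ge M/10$, and Chebyshev's inequality applies.
- At most $M/100$ negative sites are not heavy. Each has expected count at least $s/2$, so it fails to be heavy with probability at most $8/s$. Markov's inequality gives the claim.

Assume all three, with $s$ large. Call a positive site *isolated* if both its neighbours are heavy. All but at most $M/50$ positive sites are isolated. So at least $3M/100\ge k$ isolated sites are sampled, and at least $M/2$ are not. Let $g$ consist of the unsampled isolated sites. It has size at least $\beta/2=\frac1{16}\sqrt{k/n}$, and labelling every site $1$ is perfect on it.

Fix a PF classifier. Define the *value* of a site as the sum of $1/u_{z_i}(h_{\rm PF})$ over the sample points at that site, with a minus sign if the site is negative. Let $-B$ be the total value of the negative sites, so $B\ge n-N$. The left side of (1) equals $B$ plus the total value of the sites that $h$ labels $1$. Therefore every $h$ in the support of $h_{\rm PF}$ attains the largest total value of any union of at most $k$ arcs, and this value is
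$$V=n-B\le N\le ks/4 .$$

Such an $h$ labels no heavy site $1$. Otherwise, deleting that site would leave at most $k+1$ disjoint arcs, of total value more than $V+s/4\ge V(k+1)/k$. Pad these with empty arcs to exactly $k+1$. The best $k$ of them would have total value more than $V$, a contradiction.

Consequently, each isolated site that $h$ labels $1$ is an arc by itself, and there are at most $k$ of these. Suppose one is unsampled, and so has value $0$. Then some sampled isolated site is labelled $0$. Exchanging the two increases the total value, again a contradiction. So every $h$ in the support is wrong on all of $g$. ∎

### A.4 Proof of Theorem 3

For an integer $k\ge1$ and $h_0,\dots,h_{k-1}\in\mathcal H$, consider
$$F=\frac{u(h_0)}{1+u(h_1)+\dots+u(h_{k-1})}=\int_0^1\mathbf 1[F>t]\,dt .$$
The sets $\{F>t\}$ have the form $\{u(h_0)=1,\ \sum_{j\ge1}u(h_j)\le i\}$, with $0\le i<k$. These sets have at most $k(2en/d)^{dk}$ traces on $2n$ points. Apply (F1) to them with failure probability $\delta2^{-k}$, for every $k$. The corresponding $\Lambda$ is at most $Ck\rho^2$.

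Write $u=u(h_{\rm PF})$, and draw $h_1,\dots,h_{k-1}$ independently from $h_{\rm PF}$. At each point, the denominator of $F$ is one plus a binomial variable. So the average of $F$ is $u(h_0)\phi_k(u)/k$, where
$$\phi_k(t)=\sum_{j=0}^{k-1}(1-t)^j=\frac{1-(1-t)^k}{t}\le\frac1t .$$
By (1), $\hat{\mathbb E}[u(h_0)\phi_k(u)]\le1$. Then (F1) for mixtures gives $\mathbb E[u(h_0)\phi_k(u)]\le(1+Ck\rho)^2$.

Let $h_0$ be perfect on $g$, and put $v=u_g(h_{\rm PF})$. Since $\phi_k$ is convex, Jensen's inequality gives
$$\alpha\,\phi_k(v)\le(1+Ck\rho)^2\qquad\text{for all }k\ge1 .$$

We may assume that $v<\alpha$ and that $x=\alpha/\rho$ exceeds a large constant, as the claim is otherwise trivial. Put $D=\min\{\alpha-v,\alpha/2\}$ and $k=\lceil(2/\alpha)\ln x\rceil$, so that $k\rho\le3(\ln x)/x$. Since $\phi_k$ is nonincreasing,
$$\alpha\phi_k(v)\ge\alpha\phi_k(\alpha-D)\ge\frac{\alpha\,(1-e^{-k\alpha/2})}{\alpha-D}\ge\Big(1+\frac D\alpha\Big)\Big(1-\frac1x\Big).$$
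Hence $D/\alpha\le C(\ln x)/x<1/2$. So $D=\alpha-v$, and $\alpha-v\le C\rho\ln x$. ∎

### A.5 Proof of Theorem 4

We may assume $W>0$, since otherwise no group is affordable. For $t\in(\frac12,1]$, define $\theta(t)$ by
$$\theta(t)\,\Big(\frac{2t}W-1\Big)=2t-1 .\tag{2}$$
Then $\theta(t)=W\big(1-\frac{1-W}{2t-W}\big)$, which is nondecreasing and lies in $(0,1]$. Put $b=1-a\ge7/8$. A direct calculation gives $1-2L(\kappa,a)=\theta(b)$.

Use primes for accuracies after flipping. An accuracy $v$, of a point or of a group, becomes $v'$ with
$$2v'-1=\theta(b)\,(2v-1).$$
In particular, $v'\ge\min\{v,\frac12\}$.

We first claim that an affordable group $g$ of size $\alpha>1/8$ and accuracy $v$ satisfies
$$v\ \ge\ \frac{\alpha}{\mathbb E[g\psi(u)]}.\tag{3}$$
Let $t=\max\{v,1/8\}$. The tangent $2/t-u/t^2$ is at most $1/u$ and at most $16$, so it is at most $\psi(u)$. Hence $\mathbb E[g\psi(u)]\ge\alpha(2/t-v/t^2)\ge\alpha/t$. The left side is at most $1$, so $t\ge\alpha>1/8$. Thus $t=v$, which proves (3).

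Now let $g$ be any affordable group, of size $\alpha$ and accuracy $v$.

*Case 1: $\alpha\le1/8$.* Suppose for contradiction that $\mathbb E[gu']<\alpha^2$. Delete the part of $g$ on which $u>1/4$, and let $m$ be its size. This lowers $\mathbb E[gu']$ by at least $m/4$, and lowers $\alpha^2$ by at most $2\alpha m\le m/4$. The remainder still satisfies the strict inequality, so it has positive size. It is also affordable. We may therefore assume that $u\le1/4$ on $g$, which implies $\alpha\le a$.

Since $\psi$ is nonincreasing, $u$ and $\psi(u)$ have nonpositive covariance within $g$. Therefore
$$\alpha=\mathbb E[g\,u\psi(u)]+\mathbb E[g\,\chi(u)]\le v\,\mathbb E[g\psi(u)]+\kappa\le vW+1-W .$$
This says $1-v\le(1-\alpha)/W$. Using $1-\alpha\ge b$ and (2),
$$1-2v'=\theta(b)(1-2v)\le\theta(1-\alpha)\Big(\frac{2(1-\alpha)}W-1\Big)=1-2\alpha .$$
So $v'\ge\alpha$, a contradiction.

*Case 2: $1/8<\alpha\le b$.* By (3), $v\ge\alpha/W\ge\alpha$. If $\alpha\le\frac12$, then $v'\ge\min\{v,\frac12\}\ge\alpha$. Otherwise, $2v'-1\ge\theta(\alpha)(2\alpha/W-1)=2\alpha-1$.

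*Case 3: $\alpha=b+m$ with $m>0$.* The set $\{u\le1/3\}$ has probability at least $a$. So the part of $g$ inside it has size at least $a-(1-\alpha)=m$. Remove a fraction of that part, of size exactly $m$. Since $\psi(u)\ge3$ there, this leaves a group $g_0\le g$ with
$$|g_0|=b,\qquad \mathbb E[g_0\psi(u)]\le W-3m .$$
By (3), its accuracy satisfies $v_0\ge b/(W-3m)\ge b/W+3mb/W^2$. By (2), $v_0'\ge b+3mb\,\theta(b)/W^2$. Moreover,
$$\frac{b^2\theta(b)}{W^2}=\frac{(2b-1)\,b^2}{W(2b-W)}\ge2b-1\ge\frac34 .$$
It follows that
$$\mathbb E[gu']\ge b\,v_0'\ge b^2+2m\ge b^2+m(b+\alpha)=\alpha^2 .$$
This proves the first assertion.

For the second, the first-order condition at a maximizer $q$ is $\mathbb E[\psi(u)(u(h)-u)]\le0$ for all $h\in\mathcal H$. If $h$ is perfect on $g$, then $g\le u(h)$ almost everywhere. So $\mathbb E[g\psi(u)]\le\mathbb E[u(h)\psi(u)]\le W$. ∎

### A.6 Proofs of Theorem 5 and Corollary 1

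The function $\omega$ is concave and nondecreasing. Treating $r\ge d/n$ and $r<d/n$ separately gives
$$\varepsilon_n\le\omega(r)\le\sqrt{r\varepsilon_n}+2\varepsilon_n .\tag{4}$$
Also, for $c\ge1$ and $r,r'\in[0,1]$,
$$r\le c\,(r'+\varepsilon_n)\quad\Longrightarrow\quad\omega(r)\le6c\,\omega(r').\tag{5}$$
To see this, let $r''=\min\{1,\max\{r',\varepsilon_n\}\}$. Then $r\le2c\,r''$, so $\omega(r)\le2c\,\omega(r'')$ by concavity and monotonicity. By (4), $\omega(r'')\le3\omega(r')$.

**Lemma 1.** *Let $\Phi:[0,1]\to\mathbb R$ be $1$-Lipschitz with $\Phi(0)=0$. With probability at least $1-\delta$, all $p\in\Delta(\mathcal H)$ satisfy $|(\mathbb E-\hat{\mathbb E})\Phi(\ell(p))|\le C\omega(\mathrm{err}(p))$.*

*Proof.* Assume $\varepsilon_n\le1$, as the claim is otherwise trivial. Fix $r\in[\varepsilon_n,1]$. For $j\ge0$, let $Z_j$ be the supremum of $|R\,\ell(h)|$ over $h\in\mathcal H$ with $\mathrm{err}(h)\le2^jr$. Since $r\ge d/n$, (F2) gives $\mathbf EZ_j\le C2^{j/2}\omega(r)$.

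Suppose $\mathrm{err}(p)\le r$. By Markov's inequality, $p$ puts probability at most $2^{1-j}$ on classifiers with error above $2^{j-1}r$. Hence
$$|R\,\ell(p)|\le\sum_{j\ge0}2^{1-j}Z_j,$$
and the right side has mean at most $C\omega(r)$. Also, $\mathbb E\,\Phi(\ell(p))^2\le r$.

Apply (F3), and then (F4) with $t=\ln(2/(r\delta))$. Note that $t\le d\ln(e/r)+\ln(1/\delta)\le n\varepsilon_n$. With probability at least $1-r\delta/2$, we get $|(\mathbb E-\hat{\mathbb E})\Phi(\ell(p))|\le C\omega(r)$ for all such $p$.

Take a union bound over those $r\in\{1,\frac12,\frac14,\dots\}$ that are at least $\varepsilon_n$. For each $p$, the smallest such $r\ge\mathrm{err}(p)$ is at most $2(\mathrm{err}(p)+\varepsilon_n)$, and (5) finishes the proof. ∎

**Oracle calls.** Step 1 is the Frank–Wolfe method for the concave objective $\hat{\mathbb E}\,\Psi(u(q))$, and the stopping rule tests its duality gap. Since $\psi$ is $256$-Lipschitz, the curvature constant $C_f$ is at most $256$. By Jaggi (2013, Theorem 2), within $t\ge2$ iterations some iterate has gap at most $7C_f/(t+2)$. So the loop stops after $O(1+1/\varepsilon_n)$ calls. At that point, with $u=u(q)$,
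$$\hat{\mathbb E}[\psi(u)(u(h)-u)]\le\varepsilon_n\qquad\text{for all }h\in\mathcal H.\tag{6}$$

**Passing to the population.** Define $\Phi$ on $[0,\frac13]\cup[\frac23,1]$ by
$$\Phi\Big(\frac{t+2j}3\Big)=\psi(1-t)\,(t-j),\qquad t\in[0,1],\ j\in\{0,1\},$$
and extend it linearly to $[\frac13,\frac23]$. The four functions $t$, $\chi(1-t)$, $\xi(1-t)$ and $\Phi(t)$ vanish at $0$ and have absolute Lipschitz constants. Apply Lemma 1 to each, after rescaling, with failure probability $\delta/4$. This changes $\omega$ only by a constant factor. We work on the resulting event.

Let $r=\mathrm{err}(q)$. Let $\kappa,W,a$ be as in Theorem 4, and put $\lambda=L(\kappa,a)$.

The first function and (4) give $|\mathrm{err}(p)-\widehat{\mathrm{err}}(p)|\le\frac12\mathrm{err}(p)+C\varepsilon_n$ for all $p$. Since $1\le\psi\le16$ and $u(h)-u=\ell(q)-\ell(h)$, inequality (6) gives $\widehat{\mathrm{err}}(q)\le16\,\widehat{\mathrm{err}}(h)+\varepsilon_n$. So by (5),
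$$\omega(r)/C\le\omega(\widehat{\mathrm{err}}(q))\le C\omega(r),\qquad \omega(r)\le C\omega(\mathrm{err}(h))\ \text{ for all }h\in\mathcal H.\tag{7}$$

The second and third functions give $|\hat\kappa-\kappa|+|\hat a-a|\le C\omega(r)$. As $L$ is Lipschitz on its domain,
$$|L(\hat\kappa,\hat a)-\lambda|\le C\omega(r).\tag{8}$$

For the fourth, take $p=\frac13q+\frac23h$, so that $\Phi(\ell(p))=\psi(u)(u(h)-u)$. Since $\mathrm{err}(p)\le\max\{r,\mathrm{err}(h)\}$, inequalities (6) and (7) give
$$\mathbb E[\psi(u)\,u(h)]\le W+C\omega(\mathrm{err}(h))\qquad\text{for all }h\in\mathcal H.\tag{9}$$
None of the constants in (7)–(9) depends on $C_0$.

Let $h$ be perfect on a group $g$ of size $\alpha$, so that $\mathrm{err}(h)\le1-\alpha$. By (9),
$$\alpha\le\mathbb E[g\psi(u)]\le W+\tau,\qquad\text{where }\tau=C\omega(1-\alpha).$$
The scaled group $gW/(W+\tau)$ is affordable and has the same accuracy as $g$. Let $v=u_g(q)$, and let $v'$ be the accuracy on $g$ after flipping with probability $\lambda$. Theorem 4 gives
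$$v'\ \ge\ \alpha-\frac{\alpha\tau}{W+\tau}\ \ge\ \alpha-\tau .\tag{10}$$
This also holds, trivially, when $W=0$. The accuracy of the output is
$$u_g(h_{\rm CF})=v'+(\lambda^+-\lambda)(1-2v).\tag{11}$$

**Part (b).** By (7), (8) and $\lambda\le\frac12$, we have $|\lambda^+-\lambda|\le C(1+C_0)\,\omega(r)$. Also, $\omega(r)\le C\omega(1-\alpha)$ by (7). Now combine (10) and (11).

**Part (a).** Let $\alpha\le1/3$. If $v\ge1/3$ or $\lambda^+=1/2$, then $u_g(h_{\rm CF})\ge1/3$ and we are done. Assume neither holds. Then $r\ge\alpha(1-v)\ge2\alpha/3$. Also, $W\ge\mathbb E\,u=1-r$.

If $r\le\frac12$, the loss $\alpha\tau/(W+\tau)$ in (10) is at most $2\alpha\tau\le3r\tau$. If $r>\frac12$, it is at most $\tau\le2r\tau$. By concavity, $r\tau\le Cr\,\omega(1)\le C\omega(r)$. So in both cases
$$v'\ge\alpha-C\omega(r),$$
with $C$ independent of $C_0$. On the other hand, (7) and (8) give $\lambda^+-\lambda\ge(C_0/C-C)\,\omega(r)$, and $1-2v\ge1/3$. For $C_0$ large enough, (11) yields $u_g(h_{\rm CF})\ge\alpha$.

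Finally, for $\alpha>1/3$, inequality (4) gives $\omega(1-\alpha)\le\sqrt{3\varepsilon_n\alpha(1-\alpha)}+2\varepsilon_n$. So (a) and (b) imply that $h_{\rm CF}$ is $C\varepsilon_n$-proportional. ∎

*Proof of Corollary 1.* Assume $\beta>0$. The group $g'=g\,u(h)$ is perfectly classifiable and has size $\alpha\beta$. Moreover, $u_g(h_{\rm CF})\ge\beta\,u_{g'}(h_{\rm CF})$. Apply Theorem 5 to $g'$. ∎

### A.7 Proof of Theorem 6

Condition on the first half of the sample. Let $m=|\mathcal F||S|$ and $\Lambda=\ln(2m^2/\delta)/T$. We have $|\mathcal F|\le(en/d)^d$ and $n\varepsilon_n\ge\ln(en)$, so $1/n\le\Lambda\le C\varepsilon_n$.

All wealths stay positive, so each $p_t$ has full support on $\mathcal F$. By the definition of $p_t$,
$$\sum_{f,s}s\,w(f,s)\,\frac{u_{z_t}(f)}{u_{z_t}(p_t)}\le\sum_{f,s}s\,w(f,s).$$
Thus the total wealth never increases, and $\prod_tX_t(f,s)\le m$ for every $(f,s)$.

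Let $\mu_t(f,s)$ be the mean of $1/X_t(f,s)$ given the earlier points. The product $\prod_t(X_t\mu_t)^{-1}$ has mean $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ it is at most $2m/\delta$ for all $(f,s)$. Then $\prod_t\mu_t\ge\delta/(2m^2)$, and the AM–GM inequality gives
$$\frac1T\sum_t\mu_t(f,s)\ge e^{-\Lambda}\ge1-\Lambda\qquad\text{for all }(f,s).\tag{12}$$

**Groups with a perfect classifier in $\mathcal F$.** Let $f\in\mathcal F$ be perfect on a group $g$ of size $\alpha$. Put $v=u_g(h_{\rm Bet})$ and $D=\alpha-v$. We show that
$$D\le\sqrt{8\Lambda\,\alpha(1-\alpha)}+8\Lambda .\tag{13}$$
We may assume $D\ge1/n$.

At a point where $f$ is correct, $1/X_t=u/(s+(1-s)u)$ with $u=u_z(p_t)$. This is concave in $u$. At every point, $1/X_t\le1/(1-s)$. Split each $\mu_t$ into the contributions of $g$ and $1-g$, and apply Jensen's inequality over both $t$ and $g$. With $y=v+s(1-v)$, inequality (12) gives
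$$1-\Lambda\le\frac{\alpha v}y+\frac{(1-\alpha)(1-v)}{1-y}=1-\frac{(y-v)(\alpha-y)}{y(1-y)} .$$

Choose the largest $s\in S$ with $y-v\le D/2$. It exists because $\min S\le1/(2n)$. Then $y-v\ge D/4$, by maximality if $s<\frac12$, and because $1-v\ge D$ if $s=\frac12$. Also, $\alpha-y\ge D/2$ and $y(1-y)\le\alpha(1-\alpha)+D$. Therefore
$$D^2\le8\Lambda\,\big(\alpha(1-\alpha)+D\big),$$
which implies (13).

**All perfectly classifiable groups.** Apply (F1), on the first half of the sample, to the sets $\{u(h)=1,\ u(f)=0\}$ with $h,f\in\mathcal H$. They have at most $(en/d)^{2d}$ traces on $2T$ points. With probability at least $1-\delta/2$, each such set that contains no point of the first half has probability at most $C\varepsilon_n$.

Let $h$ be perfect on a group $g$ of size $\alpha$, and let $f\in\mathcal F$ have the same pattern as $h$. Then $g'=g\,u(f)$ has size $\alpha'\in[\alpha-C\varepsilon_n,\alpha]$. If $\alpha'=0$, there is nothing to prove. Otherwise $f$ is perfect on $g'$, and (13) gives
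$$u_g(h_{\rm Bet})\ge\frac{\alpha'}\alpha\,u_{g'}(h_{\rm Bet})\ge\frac{\alpha'^2}\alpha-\sqrt{8\Lambda\,\alpha'(1-\alpha')}-8\Lambda .$$
Since $\alpha'^2/\alpha\ge\alpha-2(\alpha-\alpha')$ and $\alpha'(1-\alpha')\le\alpha(1-\alpha)+C\varepsilon_n$, the classifier $h_{\rm Bet}$ is $C\varepsilon_n$-proportional. ∎

## B Omitted examples

The next example shows that flipping does not suffice without the cap, however the flipping probability is chosen.

**Example 2.** Let $\beta=1/(2\sqrt n)$. The minority has label $1$, has mass $\beta$, and is uniform on $[0,1]$. The majority has label $0$, with mass $\beta$ at $x=2$ and mass $1-2\beta$ at $x=3$. The class consists of the constant $0$, the classifiers $h_a=\mathbf 1[x\in\{a,2\}]$ for $a\in[0,1]$, and their complements. It has $d\le5$, and both groups are perfectly classifiable.

Let $N$ and $N'$ count the sample points in $[0,1]$ and at $2$. With probability tending to $1$, both are $(\frac12+o(1))\sqrt n$. Put probability $1/(N+N')$ on $h_a$ for each sampled $a$, and the rest on the constant $0$. The sum in (1) equals $n$ for these classifiers. It is smaller for the other $h_a$, and is at most $(N+1)(N+N')<n$ for every complement. So this is the PF classifier.

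On the population, it has accuracy $0$ on the minority and error $(\frac12+o(1))\beta$ on the majority. Now flip its prediction with probability $\lambda$. If $\lambda\le3\beta/4$, the minority falls short of its due by at least $\beta/4$. Otherwise the majority has error at least $(\frac54-o(1))\beta$, and falls short by at least $(\frac14-o(1))\beta$. In both cases the result is $\varepsilon$-proportional only for $\varepsilon=\Omega(1/\sqrt n)$, whereas CapFlip achieves $\varepsilon=O((\ln n)/n)$.
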